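# A Short Proof of the Lower Bound for Sigmoidal Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Koiran's theorem that a sigmoidal circuit computing the SELECTION function has $\Omega(n^{1/4})$ gates, whatever its depth and weights. The original proof rests on the Karpinski–Macintyre bound on VC dimension, and through it on theorems of Warren, Khovanskii, Sard and Bézout. Ours uses none of these. It consists of one lemma about following a curve, applied repeatedly, and a dimension count.

## 1 Introduction

A sigmoidal gate applies the function $\sigma(t)=1/(1+e^{-t})$ to an affine combination of its inputs. Lower bounds for circuits of such gates are hard to obtain when the weights are unbounded and no gap is required between accepting and rejecting outputs. The first one is due to Koiran [4], who showed that SELECTION needs $\Omega(n^{1/4})$ gates. Li, Reichman, Williams and Wu [5] recently proved an $\Omega(n/\log n)$ bound in depth two, and they report Koiran's bound as the best known for the general model.

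Koiran deduces his theorem in a few lines from the VC dimension bound of Karpinski and Macintyre [2] (see [1] for a textbook account). The proof of that bound has several layers. Sard's theorem puts a family of hypersurfaces in general position. A topological theorem of Warren [8] bounds the number of cells in terms of the connected components of their intersections. These components are counted by Khovanskii's theory [3], which passes to critical points, removes the transcendental functions by a Rolle-type induction, and ends with Bézout's theorem. Lotz and Natarajan [6] have given a direct exposition of Khovanskii's theorem. Their argument uses Sard's theorem, the classification of compact curves, a reduction to proper maps, and Bézout's inequality.

Here we prove the lower bound from scratch. We keep a finite set of points and move each of them along a curve, stopping shortly before a sign changes or the motion breaks down. This single operation (Lemma 2) replaces both the counting of cells and the Rolle induction, and connected components never appear. The final count is linear algebra (Lemma 1).

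Several ideas are borrowed. Treating the second argument of SELECTION as a setting of the thresholds is from [4]. Trading a transcendental equation for a Jacobian is Khovanskii's idea, and factors that vanish at infinity are a familiar device in his theory. Small generic levels, and the fact that only a few hypersurfaces matter at a time, come from [8, 2]. Lemma 1 is a weak Bézout inequality, proved by applying a standard linear independence argument (as in [7]) to the classical Bezoutian determinant; Wooley [9] gives an elementary proof of a sharper inequality. Our contribution is the one-step form of the argument, which makes the intermediate theories unnecessary.

## 2 Technical preliminaries

The computation model is that of [4].

**Definition 1** *A* sigmoidal network *is an acyclic circuit with boolean inputs and one output gate. Each gate computes $\sigma(u+\sum_i w_i v_i)$, where the $v_i$ are inputs or outputs of earlier gates. The* weights *$w_i$ and the* bias *$u$ are arbitrary real numbers. The network accepts when its output is at least $1/2$. Its* size *is the number of gates.*

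Let $n\ge 2$ be a power of two; logarithms are in base 2. For $x\in\{0,1\}^{\log n}$, read as an integer, and $y=(y_0,\dots,y_{n-1})\in\{0,1\}^n$, we put $\mathrm{SELECTION}_n(x,y)=y_x$.

The proof takes place in a network that has no inputs and whose biases are variables.

**Definition 2** *A* closed network *with $N$ gates is given by fixed real weights $w_{jl}$, $1\le l<j\le N$. Its outputs are the functions of $u\in\mathbb R^N$ defined by*
$$z_j=\sigma\Big(u_j+\sum_{l<j}w_{jl}z_l\Big),\qquad j=1,\dots,N.$$
*By a* polynomial *we mean a real polynomial in $z_1,\dots,z_N$, regarded as a function of $u$. Its* degree *is the largest exponent with which any single variable occurs.*

Polynomials are analytic functions of $u$, and they are bounded because $0<z_j<1$. We need two properties of $\sigma$. First,
$$u_j=\ln\frac{z_j}{1-z_j}-\sum_{l<j}w_{jl}z_l. \tag{1}$$
Hence $z$ determines $u$, and $u_j$ stays bounded as long as $z_j(1-z_j)$ stays away from $0$. Second, $\sigma'=\sigma(1-\sigma)$, so that
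$$\frac{\partial z_j}{\partial u_i}=z_j(1-z_j)\Big(\delta_{ij}+\sum_{l<j}w_{jl}\frac{\partial z_l}{\partial u_i}\Big).$$
By induction on $j$, this is a polynomial of degree at most 2 that involves only gate $j$ and its ancestors. The chain rule then gives:

$(*)$ *If $f$ is a polynomial, $\partial f/\partial u_i$ is a polynomial of degree at most $\deg f+2$. It involves only the gates that occur in $f$ and their ancestors.*

**Definition 3** *A* system *of length $k\le N$ is a list $g=(g_1,\dots,g_k)$ of polynomials. We write*
$$J_g=\det\Big(\frac{\partial g_i}{\partial u_j}\Big)_{1\le i,j\le k},\qquad d(g)=\sum_{i=1}^k(\deg g_i+2).$$
*The system* pins *a finite set $X\subset\mathbb R^N$ if every $g_i$ is constant on $X$ and $J_g$ has no zero on $X$.*

By $(*)$, $J_g$ is a polynomial of degree at most $d(g)$. The empty system has $J_g=1$ and $d(g)=0$, and it pins every finite set.

We use two textbook facts from analysis. An analytic vector field on an open set $U$ has a unique maximal trajectory through each point; this trajectory is analytic, and it exists for all positive times if its forward half stays in a compact subset of $U$. An analytic function on an interval has at most countably many critical values, since its derivative either vanishes identically or has isolated zeros.

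The plan of the proof is as follows.

1. A network for SELECTION gives $2^n$ points in the bias space of a closed network.
2. We move these points so that many of them are pinned by longer and longer systems.
3. A system of full length can pin only a few points.

## 3 The lower bound

We prove both forms of Koiran's result [4, Theorems 1 and 2], with explicit constants.

**Theorem 1** *A sigmoidal network computing $\mathrm{SELECTION}_n$ has at least $n^{1/4}/\sqrt5$ gates.*

The second form takes into account how many gates read $y$.

**Theorem 2** *Let $\mathcal N$ be a sigmoidal network of size $M$ computing $\mathrm{SELECTION}_n$, and let $m$ be the number of its gates that are linked to a bit of $y$. Then $m^2M^2\ge n/25$.*

We need two lemmas, valid in any closed network with $N$ gates. The first one is step 3 of the plan.

**Lemma 1** *If a system $g$ of length $N$ pins $X$, then $|X|\le(d(g)+1)^N$.*

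*Proof.* Let $Z=z(X)$; by (1), $|Z|=|X|$. In this proof we view $g$ as a polynomial map in the variables $z$. It is constant on $Z$. Its derivative $g'(b)$ is invertible for $b\in Z$, because $J_g=\det g'(z)\cdot\det(\partial z/\partial u)$.

Changing $b$ into $a$ one coordinate at a time gives $g(a)-g(b)=Q(a,b)(a-b)$, where
$$Q_{ij}(a,b)=\frac{g_i(a_1,\dots,a_j,b_{j+1},\dots,b_N)-g_i(a_1,\dots,a_{j-1},b_j,\dots,b_N)}{a_j-b_j}.$$
This quotient is a polynomial of degree at most $\deg g_i$ in each $a_l$, and $Q(b,b)=g'(b)$.

For $b\in Z$ put $P_b(a)=\det Q(a,b)$. Then $P_b(b)\ne0$. At any other point $a\in Z$ we have $Q(a,b)(a-b)=0$, so $P_b(a)=0$. The $P_b$ are therefore linearly independent. They have degree at most $d(g)$ in each of $N$ variables, so they lie in a space of dimension $(d(g)+1)^N$. □

The second lemma lengthens a system by one, while preserving the signs of a prescribed set $W$ of polynomials. We write $(g,h)$ for the list $g$ followed by $h$.

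**Lemma 2** *Let $g$ be a system of length $k<N$ that pins a nonempty set $X$, and let $W$ be a finite set of polynomials with no zero on $X$. Put*
$$h_0=J_g^2\prod_{j=1}^{k+1}z_j(1-z_j),\qquad H=\{h_0\}\cup\{f^2: f\in W\}.$$
*There are $h\in H$, a subset $Y\subseteq X$ with $|Y|\ge|X|/(|W|+1)$, and a map $p\mapsto p'$ from $Y$ to $\mathbb R^N$ such that:*

(a) *$(g,h)$ pins $\{p':p\in Y\}$;*

(b) *$p'_j=p_j$ for $j>k+1$, and each $f\in W$ has the same sign at $p'$ as at $p$;*

(c) *if $p'=q'$ and $p_{k+1}=q_{k+1}$, then $p=q$.*

*Proof.* We increase $u_{k+1}$ at unit speed and adjust $u_1,\dots,u_k$ so that $g$ stays constant. Precisely, on the open set $U=\{J_g\neq0\}$, Cramer's rule gives an analytic vector field
$$V=(V_1,\dots,V_k,1,0,\dots,0)\quad\text{with}\quad\nabla g_i\cdot V=0\quad(i=1,\dots,k).$$
For $p\in X$, let $\gamma_p$ be the maximal trajectory of $V$ with $\gamma_p(0)=p$.

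We claim that $h_0$ takes arbitrarily small values on the forward half of $\gamma_p$. Otherwise, for some $c>0$, this half stays in the closed set
$$K=\{u:\ h_0(u)\ge c,\ u_j=p_j\text{ for }j>k+1\}\subset U.$$
Since $J_g$ is bounded, each $z_j(1-z_j)$ with $j\le k+1$ stays away from $0$ on $K$. By (1), $K$ is compact. Then $\gamma_p(t)$ exists and lies in $K$ for all $t\ge0$. This is absurd, because its coordinate number $k+1$ is $p_{k+1}+t$.

Choose $\varepsilon>0$ that is smaller than all the numbers $h(p)$ and is not a critical value of any of the functions $h\circ\gamma_p$, for $h\in H$ and $p\in X$. By the claim, there is a first time $\tau_p>0$ at which some member of $H$ takes the value $\varepsilon$ on $\gamma_p$. Put $p'=\gamma_p(\tau_p)$. By the pigeonhole principle, a single $h\in H$ satisfies $h(p')=\varepsilon$ for all $p$ in a set $Y$ of the required size.

(a) The $g_i$ are constant along trajectories, so all members of $(g,h)$ are constant on the new points. In the matrix that defines $J_{(g,h)}$, add to the last column $V_j$ times column $j$, for $j=1,\dots,k$. The last column becomes $(0,\dots,0,\nabla h\cdot V)^T$. Hence
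$$J_{(g,h)}(p')=J_g(p')\cdot\frac{d}{dt}h(\gamma_p(t))\Big|_{t=\tau_p}\ne0.$$

(b) The coordinates beyond $k+1$ do not move, and $f^2\ge\varepsilon$ on $\gamma_p([0,\tau_p])$ for all $f\in W$.

(c) We have $\tau_p=p'_{k+1}-p_{k+1}$. The hypotheses thus give $\tau_p=\tau_q$, and $p=q$ follows from the uniqueness of trajectories. □

*Proof of Theorem 2.* Since the function depends on $y$, we have $m\ge1$. After a slight increase of the bias of the output gate, we may assume that $\mathcal N$ never outputs exactly $1/2$.

*The closed network.* Let $s_i(y)$ be the total contribution of $y$ to the $i$-th of the $m$ gates that read it. Choose $R$ larger than all the numbers $|s_i(y)|$. Our closed network begins with $m$ *control gates*, numbered $1,\dots,m$, which have no predecessors. They are followed by $n$ copies of $\mathcal N$, one for each $x$. In copy $x$ we absorb the contribution of $x$ into the biases. We also replace $s_i(y)$ by $2Rz_i-R$, that is, by a link of weight $2R$ from control gate $i$ and a shift of the bias by $-R$. This assigns to every gate of every copy a bias that does not depend on $y$.

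Let $p^y$ be the bias vector with these values on the copies and with
$$p^y_i=\sigma^{-1}\Big(\frac12+\frac{s_i(y)}{2R}\Big),\qquad i=1,\dots,m.$$
At $p^y$, copy $x$ reproduces the computation of $\mathcal N$ on $(x,y)$. Let $f_x$ be the output of copy $x$ minus $1/2$. This is a polynomial of degree 1, and $f_x(p^y)$ is positive if $y_x=1$ and negative if $y_x=0$. So the $2^n$ points of $X_0=\{p^y: y\in\{0,1\}^n\}$ give distinct sign patterns to $(f_0,\dots,f_{n-1})$, and they agree in all coordinates beyond $m$.

*The first $m$ steps.* Starting from $X_0$ and the empty system, apply Lemma 2 for $k=0,\dots,m-1$ with $W=\{f_0,\dots,f_{n-1}\}$, each time to the new points and the lengthened system. By (b), sign patterns are preserved, so distinct points remain distinct. We obtain a system of length $m$ that pins a set $X_m$ with
$$|X_m|\ge 2^n/(n+1)^m.$$
The points of $X_m$ still agree in all coordinates beyond $m$.

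Each of these steps brings at most one new copy into the system. Indeed, $f_x^2$ involves only copy $x$, and by $(*)$, $h_0$ involves only control gates and copies that already occur. Delete the copies that do not occur, together with their coordinates. They feed no remaining gate, and their biases are constant on $X_m$. So $X_m$ keeps its cardinality and is still pinned. What is left is a closed network with $r\le m+mM$ gates, the control gates still coming first.

*The remaining steps.* In this smaller network, apply Lemma 2 for $k=m,\dots,r-1$ with $W=\emptyset$, so that $Y=X$. By (b) and induction, the points agree in all coordinates beyond $k$ when step $k$ begins. By (c), they remain distinct. We end with a system $g$ of full length $r$ that pins $|X_m|$ points.

*The count.* At every step the new polynomial has degree at most $2d+2$, where $d$ is the current value of $d(g)$. Thus $d$ grows to at most $3d+4$; in other words, $d+2$ at most triples. The final system therefore has $d(g)+2\le2\cdot3^r$, and Lemma 1 gives
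$$2^n\le(n+1)^m\,(2\cdot3^r)^r. \tag{2}$$
Put $q=mM$, so that $m\le q$ and $r\le2q$. Since $n+1\le(1+\sqrt n)^2\le4^{\sqrt n}$, taking logarithms in (2) yields
$$n\le2q\sqrt n+2q+4q^2\log3\le2q\sqrt n+9q^2.$$
If $\sqrt n>5q$, then $n-2q\sqrt n>15q^2$, a contradiction. Hence $n\le25q^2$. □

Theorem 1 follows, since $m\le M$.

## 4 Final Remarks

The only property of SELECTION that we used is that its restrictions give $2^n$ different functions on $n$ points. The same proof shows that a sigmoidal architecture with $M$ gates and $m$ programmable biases realizes at most $(n+1)^m(2\cdot3^r)^r$ boolean functions on any $n$ points, where $r=m(M+1)$. Its VC dimension is therefore $O(m^2M^2)$, which is the case of the Karpinski–Macintyre bound used in [4].

We have not improved the exponent, and the gap with the $O(\sqrt n)$ upper bound of [4] remains. The proof shows where the fourth power comes from. Up to $m$ copies of the network survive, so $r$ can be of order $M^2$. The degree may triple at each of the $r$ steps, so Lemma 1 gives $2^{O(r^2)}$. A saving in the exponent at either point would give a better lower bound.
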